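# Hardness of Learning Probabilistic Circuits and Cascade Networks by Value Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many causal systems can be manipulated anywhere but observed only at their output. Value injection queries formalize how to learn such systems. Boolean probabilistic circuits of constant fan-in and logarithmic depth have been known to be learnable in polynomial time since 2008. The same question has remained open for larger alphabets, and for independent cascade networks with sampled answers. We answer both questions negatively, unless NP = RP. We expand one abstract edge into a large concrete block, so that an experiment exposes the edge only if it solves a hard search problem. First, we prove that learning is NP-hard for transitively reduced circuits with three symbols, fan-in two and depth $2\log n$, even with exact answers. Then, we prove that it is NP-hard for acyclic cascade networks. Both results hold at constant accuracy and for arbitrary hypotheses. Finally, we show that a random perturbation of the gates of constant size makes circuits of constant fan-in and logarithmic depth learnable in polynomial time over every fixed alphabet.

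## 1 Introduction

A value injection query fixes any subset of the wires of a hidden circuit and returns the value of its output wire (Angluin et al., 2009a). The learner must predict the outcome of every such experiment. In causal terms, it must reproduce the effect of all hard interventions while observing a single variable.

The model was proposed for gene regulatory networks. It was later applied to social networks, whose agents can be activated or suppressed (Angluin et al., 2010). Interventions on the hidden units of a neural network, scored at its output, have a similar form (Geiger et al., 2021).

Two basic questions on stochastic systems have, to our knowledge, remained open. Angluin et al. (2009b) learn *Boolean* probabilistic circuits of constant fan-in and logarithmic depth in polynomial time. They show that their main tool fails with three or more symbols, and turn to a stronger kind of query. Can these circuits be learned efficiently by value injection alone? Angluin et al. (2010) learn any independent cascade network from $O(n^2)$ queries that return *exact probabilities*, and discuss the limits of path-based methods when answers are sampled. Can these networks be learned efficiently from samples?

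We settle both questions with constructions that resemble the concretizations of Massidda et al. (2024). In their theory, an abstract edge exists only if *every* relevant concrete variable of its source is connected to its target. Moreover, an abstract edge can be expanded into many concrete models that share its coefficient. We use a similar expansion to compute a conjunction whose value is stored on no wire, so that no injection can override it. Our contributions are the following.

1. We show that one ternary wire makes the coefficients of two parallel routes *multiply* (Lemma 2). By recursion, we concretize an edge in logarithmic depth so that it appears only under a satisfying assignment of a given formula (Lemma 3).
2. We deduce that learning is NP-hard over every alphabet of size at least three (Theorem 1). Unless NP = RP, the Boolean case is therefore the only tractable one (Corollary 1).
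3. We give a second concretization that uses only noisy-OR gates, and prove that learning independent cascade networks from sampled answers is NP-hard (Theorem 2).
4. We show that the first obstacle disappears when the gates are randomly perturbed, by giving a polynomial-time algorithm for every fixed alphabet (Theorem 3).

## 2 Background

Let $\Sigma=\{0,\dots,s-1\}$, and let $\Delta$ be the set of distributions on $\Sigma$. We write $\log$ for the base-two logarithm. A *probabilistic circuit* $\mathcal C$ consists of

1. a directed acyclic graph on $n$ *wires*, one of which is the output, and
2. a *gate* $g_w:\Sigma^{\mathrm{Pa}(w)}\to\Delta$ for each wire $w$, whose values we call its *rows*.

Wires are drawn in topological order, with independent randomness at each gate. The *fan-in* is the largest number of parents, and the *depth* is the length of the longest directed path. A circuit is *transitively reduced* if no parent of a wire is an ancestor of another parent of that wire.

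An *experiment* $e$ fixes some wires to values in $\Sigma$ and leaves the others free. We write $\mathcal C(e)\in\Delta$ for the resulting law of the output. A *query* returns one fresh sample from $\mathcal C(e)$, and an *exact query* returns $\mathcal C(e)$ itself. A learner with accuracy $\varepsilon$ and confidence $1-\delta$ returns, with probability at least $1-\delta$, a hypothesis $\mathcal H$ such that

$$\max_e\ \mathrm{TV}\big(\mathcal H(e),\mathcal C(e)\big)\le\varepsilon .$$

In all our lower bounds, $\varepsilon=\delta=1/3$, and $\mathcal H$ may be any description of a map from experiments to distributions.

An acyclic *independent cascade network* (Kempe et al., 2003) is a Boolean circuit with noisy-OR gates. Each edge is *live* independently, with its own probability. A free wire equals 1 if and only if it has a live edge from a parent equal to 1. The output thus equals 1 exactly when a live path reaches it from a wire fixed to 1 and avoids all wires fixed to 0.

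Finally, we recall the results that our construction resembles. Massidda et al. (2024) study a concrete linear model that is abstracted by a smaller one through a linear map. The *relevant* variables of an abstract variable are the concrete variables on which it depends. In the absence of cancelling paths, their Theorem 1 states that $Y_1\to Y_2$ is an abstract edge if and only if each relevant variable of $Y_1$ reaches a relevant variable of $Y_2$ through irrelevant variables only. Their Theorem 3 ties the abstract coefficient to the concrete weights by a block equation, which they solve to generate concretizations. Our gates are not linear and our paths cancel on purpose, so we prove the analogues that we need directly.

## 3 Theory of Hidden Abstract Edges

In this section, we construct pairs of circuits that differ in one bit, placed behind an abstract edge. We first observe that a learner must expose this edge (Section 3.1). We then derive a product law for abstract coefficients (Section 3.2) and use it to encode a formula (Section 3.3). Finally, we treat cascade networks (Section 3.4).

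### 3.1 Hiding a Bit behind an Edge

A hypothesis cannot be accurate for two circuits that behave very differently. A learner must therefore receive an answer that separates them.

**Lemma 1 (Hidden Bit).** *Let $\mathcal C_0,\mathcal C_1$ be circuits on the same wires such that $\mathrm{TV}(\mathcal C_0(e),\mathcal C_1(e))>2/3$ for some $e$. For each experiment, fix a coupling $(o_0,o_1)$ of their answers. Run a learner for a class containing both circuits, drawing a fresh pair at each query and answering $o_0$. Then, with probability at least $1/3$, some query has $o_0\ne o_1$.*

*Proof.* See Appendix B.1.

### 3.2 Abstract Coefficients of Concrete Blocks

Let $s\ge3$. We abstract a symbol $\sigma$ to the bit $\tau(\sigma)=\mathbf 1[\sigma=1]$. Our circuits contain *control wires* $z_1,z_2,\dots$, which have no parents and have constant gate 0. Every experiment $e$ determines their values, and thus a truth assignment $z(e)=(\tau(z_i))_i$.

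**Definition 1 (Abstract Coefficient).** A *block* $B$ is a set of wires with an *exit* $y\in B$ and an *entry* $x\notin B$. Its gates read only wires of $B$, control wires, and the bit $\tau(x)$. For each experiment $e$, there are unique numbers $m_B(e)$ and $c_B(e)$ such that, for each value of the entry,

$$\Pr[\tau(y)=1]=m_B(e)\,\tau(x)+c_B(e).$$

We call $m_B(e)$ the *abstract coefficient* of $B$.

A block thus concretizes the linear edge $\tau(x)\to\tau(y)$, which is absent when $m_B(e)=0$. We now spread the source of this edge over two wires, both of which must be connected to the target.

**Definition 2 (Split).** Given blocks $B_1,B_2$, the block $B_1\otimes B_2$ with entry $x$ consists of:

- a wire $u$, equal to the symbol 2 if $\tau(x)=1$, and to a uniform bit otherwise;
- wires $a_1,a_2$, equal to $u$ and $1-u$ if $u\in\{0,1\}$, and to independent uniform bits otherwise;
- disjoint copies of $B_1,B_2$, with entries $a_1,a_2$ and exits $y_1,y_2$;
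- the exit $y=\tau(y_1)\wedge\tau(y_2)$.

**Lemma 2 (Product Law).** *If $e$ leaves $u,a_1,a_2,y$ free, then*

$$m_{B_1\otimes B_2}(e)=\tfrac14\,m_{B_1}(e)\,m_{B_2}(e).$$

*Otherwise, $m_{B_1\otimes B_2}(e)=0$.*

*Proof.* See Appendix B.2.

**Example 1 (Overriding a Conjunction).** Suppose that a gate computes $x\wedge v$, where $v$ is the output of a formula. A learner can expose $x$ without satisfying the formula, by injecting $v=1$. In a split, injecting $y_2=1$ sets $m_{B_2}(e)=0$ and removes the abstract edge.

### 3.3 Concretizations Controlled by a Formula

We place one clause on each route. Since a split loses a factor of four, we restore the signal at every level by repetition.

**Definition 3 (Formula Block).** Let $\varphi$ be a 3-CNF formula with $2^h$ clauses over the bits $\tau(z_i)$. All AND and OR gates below have fan-in two and read their parents through $\tau$. The block $B(\varphi)$ with entry $x$ is defined recursively.

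- If $\varphi=\ell_1\vee\ell_2\vee\ell_3$, it consists of three gates $\tau(x)\wedge\ell_i$, joined by two OR gates. Each of the three reads its control wire directly.
- If $h\ge1$, let $\varphi_1,\varphi_2$ be the two halves of the list of clauses. The block consists of 16 disjoint copies of $B(\varphi_1)\otimes B(\varphi_2)$, all with entry $x$, joined by a balanced tree of OR gates.

The next lemma is our counterpart of the connectivity theorem of Massidda et al. (2024).

**Lemma 3 (Conjunctive Connectivity).** *If $z(e)$ falsifies $\varphi$, then $m_{B(\varphi)}(e)=0$, whichever other wires $e$ fixes. If $z(e)$ satisfies $\varphi$ and $e$ fixes only control wires, then $m_{B(\varphi)}(e)\ge0.9$.*

*Proof.* See Appendix B.3.

By placing a hidden constant at the entry, we force any learner to query a satisfying assignment.

**Theorem 1 (Ternary Hardness).** *Fix $s\ge3$. Unless NP = RP, no polynomial-time algorithm learns the transitively reduced circuits over $s$ symbols with fan-in two and depth at most $2\log n$. This holds even with exact queries, with all gate probabilities in $\{0,\frac12,1\}$, and when the learner knows the graph and all gates but one. Under the randomized Exponential Time Hypothesis, no learner runs in time $2^{o(n^{1/5})}$.*

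*Proof.* See Appendix B.4.

**Corollary 1 (Alphabet Dichotomy).** *Assume NP $\ne$ RP, and fix $s,k,c\ge2$. Circuits over $s$ symbols with fan-in at most $k$ and depth at most $c\log n$ are learnable in polynomial time if and only if $s=2$.*

*Proof.* Angluin et al. (2009b) prove that Boolean probabilistic circuits of constant fan-in and logarithmic depth are learnable in polynomial time. Theorem 1 covers $s\ge3$. ∎

### 3.4 Concretizations by Cascade Networks

Cascade networks are Boolean and monotone, so the split is unavailable. We hide the edge in another way. An experiment that leaves too few routes open will lose the signal. One that leaves too many will make the output fire regardless of the hidden bit. We show that finding the balance is as hard as Label Cover.

A *Label Cover* instance is a bipartite multigraph on $I\cup J$, with label sets $\Lambda,\Lambda'$ and a map $\pi:\Lambda\to\Lambda'$ on each edge. A labelling $\ell$ satisfies an edge between $i\in I$ and $j\in J$ if $\pi(\ell(i))=\ell(j)$. The value $\mathrm{val}$ is the largest fraction of satisfied edges. The size $N$ bounds the numbers of vertices, edges and labels. We use the following result, which builds on Moshkovitz and Raz (2010).

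**Fact 1 (Dinur and Steurer, 2014).** *For every constant $\alpha>0$, it is NP-hard to distinguish instances of size $N$ with $\mathrm{val}=1$ from those with $\mathrm{val}\le(\log N)^{-\alpha}$.*

Let $X$ be the set of pairs $(i,\sigma)\in I\times\Lambda$ such that any two parallel edges at $i$ map $\sigma$ to the same label. For a simple graph, $X=I\times\Lambda$.

**Definition 4 (Multi-Scale Set).** Given $\xi\in(0,\frac12]$ and an integer $R\ge1$, we draw $D\subseteq X$ as follows.

1. Draw $j\in J$ with probability proportional to its degree. Draw $r$ uniformly from $\{1,\dots,R\}$, and set $Q=2^r$.
2. Draw $Q+1$ independent uniform edges at $j$, with endpoints $i_0,\dots,i_Q\in I$ and maps $\pi_0,\dots,\pi_Q$.
3. Draw $F\subseteq\Lambda'$ by including each label independently with probability $\xi$.
4. Set $D=\{(i_0,\sigma)\in X:\pi_0(\sigma)\notin F\}\cup\{(i_t,\sigma)\in X:1\le t\le Q,\ \pi_t(\sigma)\in F\}$.

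We define $f(0)=0$ and $f(q)=(1-\xi)^q$ for $q\ge1$. This is the chance that $q$ open routes carry a signal when each of them independently spoils it with probability $\xi$.

**Lemma 4 (Scale Gap).**

1. *If $\mathrm{val}=1$, there is a set $K\subseteq X$ such that $|D\cap K|\ge1$ always and $\Pr[|D\cap K|\ne1]\le\xi$.*
2. *For every instance and every $K\subseteq X$,*

$$\mathbb E\,f(|D\cap K|)\le\frac{2\log(1/\xi)+5}{R}+4^R\,\mathrm{val}.$$

*Proof.* See Appendix B.5.

We turn a sample of these sets into the concretization of one edge, and substitute it for each edge of a series-parallel abstract network.

**Definition 5 (Cascade Concretization).** Given $D_1,\dots,D_M\subseteq X$, a *cascade block* has an entry, an exit, a *label wire* for each element of $X$, and a *set wire* for each $D_t$. Its edges go

- from the entry to each label wire, with probability 1;
- from each label wire to each set wire containing it, with probability 1;
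- from each set wire to the exit, with probability $2/M$.

Let $A_0$ be one such block. Let $A_{i+1}$ consist of two copies of $A_i$ in parallel, followed in series by two more in parallel, where terminals are identified. The network $\mathcal C_b$, for $b\in\{0,1\}$, is $A_h$ with its exit as output and an extra parentless wire $x_0$. This wire has an edge of probability $\xi$ to every label wire, and an edge of probability $b$ to the entry $x_1$ of $A_h$.

We couple $\mathcal C_0$ and $\mathcal C_1$ by giving them the same live edges, except for $x_0\to x_1$.

**Lemma 5 (Cascade Gap).** *Fix an integer $c\ge2$. From an instance of sufficiently large size $N$, a randomized polynomial-time procedure builds networks $\mathcal C_0,\mathcal C_1$ with $n=\mathrm{poly}(N)$ wires and depth $O(\log^c n)$. With probability at least $0.99$, they satisfy the following.*

1. *If $\mathrm{val}=1$, some experiment has $\mathrm{TV}(\mathcal C_0(e),\mathcal C_1(e))\ge0.8$.*
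2. *If $\mathrm{val}\le(\log N)^{-800c-1}$, every experiment has $\Pr[o_0\ne o_1]\le2^{-\log^cN}$.*

*Proof.* See Appendix B.6.

**Theorem 2 (Cascade Hardness).** *Unless NP = RP, no polynomial-time algorithm learns acyclic independent cascade networks from sampled answers. This holds even at depth $O(\log^2n)$, and when the learner knows all edge probabilities but one. Moreover, no quasi-polynomial-time algorithm learns acyclic cascade networks, unless NP has randomized quasi-polynomial-time algorithms.*

*Proof.* See Appendix B.7.

## 4 Learning in the Absence of Cancelling Paths

The split relies on an exact cancellation, since each of $a_1,a_2$ is individually independent of the entry. In this section, we show that a small random perturbation removes this obstacle in every circuit. We fix the alphabet size $s$ and the fan-in $k$, and assume that every wire has a path of length at most $d$ to the output, where $d\ge1$.

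### 4.1 Perturbation Process

For $\rho\in(0,1]$, the *$\rho$-perturbation* of a circuit replaces each row $g_w(a)$ by $(1-\rho)g_w(a)+\rho\,q_{w,a}$. The vectors $q_{w,a}$ are independent and uniform on $\Delta$, and are drawn once, before learning starts.

For each wire $w$, fix a shortest path $w=w_0\to\dots\to w_l$ to the output. Its *side wires* are the parents of $w_1,\dots,w_l$ that lie off the path. Since the path is shortest, the only parent of $w_i$ on it is $w_{i-1}$. An assignment to the side wires therefore turns the gate of $w_i$ into a column-stochastic matrix $\mathbf M_i$. We call $\mathbf M_l\cdots\mathbf M_1$ a *path matrix* of $w$.

**Definition 6 (Transparency).** A circuit is *$\kappa$-transparent* if

- every path matrix $\mathbf T$ satisfies $\|\mathbf Tv\|_1\ge\kappa\|v\|_1$ for all $v\in\mathbb R^s$, and
- $\|g_w(a)-g_w(a')\|_1\ge\kappa$ for every wire $w$ and all $a\ne a'$.

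**Lemma 6 (Generic Transparency).** *There is a constant $\gamma=\gamma(s,k)$ such that the $\rho$-perturbation of any such circuit is $\kappa$-transparent with probability at least $1-\delta/2$, where $\kappa=(\delta/n)^4(\rho/2)^{\gamma d}$.*

*Proof.* See Appendix B.8.

### 4.2 Recovering the Gates

For an experiment $e$ that leaves $w$ free, let $\mathbf T_{e,w}$ be the matrix whose column $\sigma$ is the law of the output when $w$ is additionally fixed to $\sigma$. If $e$ fixes the parents of $w$ to $a$, the output sees the gate only through this linear map:

$$\mathcal C(e)=\mathbf T_{e,w}\,g_w(a).\tag{1}$$

Algorithm 1 solves these equations one wire at a time. It follows the bottom-up scheme of CircuitBuilder (Angluin et al., 2009a,b).

> **Algorithm 1.**
>
> Set $\eta=\kappa\min\{\kappa/10,\ \varepsilon/(2n)\}$ and $U=\lceil(s+1)^{k(d+1)}\ln(4s^{2k}(n+1)^{k+2}/\delta)\rceil$. Start from $Z=\emptyset$.
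>
> While some wire lies outside $Z$, test the pairs $(w,P)$ with $w\notin Z$, $P\subseteq Z$ and $|P|\le k$. To test a pair, do the following for each $a\in\Sigma^P$.
>
> 1. Draw $U$ experiments that fix $P$ to $a$ and leave $w$ free. Every other wire independently takes one of its $s+1$ settings, a symbol or free, uniformly.
> 2. For each of them, estimate $\mathcal C(e)$ and each column of $\mathbf T_{e,w}$ within $\eta$ in $\ell_1$ norm.
> 3. By linear programming, look for $\hat g(a)\in\Delta$ such that $\|\hat{\mathcal C}(e)-\hat{\mathbf T}_{e,w}\hat g(a)\|_1\le2\eta$ for all these experiments.
>
> For the first pair that is feasible for all $a$, give $w$ the parents $P$ and the gate $\hat g$, and add $w$ to $Z$. If no pair is feasible, stop.

**Theorem 3 (Smoothed Learning).** *With probability at least $1-\delta$ over the perturbation and the queries, Algorithm 1 learns the $\rho$-perturbed circuit to accuracy $\varepsilon$. It runs in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)\cdot(2/\rho)^{O(d)}$, which is polynomial for constant $\rho$ and $d=O(\log n)$.*

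*Proof.* See Appendix B.9.

## 5 Related Works

Angluin et al. (2009a) prove NP-hardness for deterministic circuits that have either large depth or unbounded fan-in. The plan of hiding one gate behind a satisfying assignment is theirs. Angluin et al. (2008) give evidence of hardness at logarithmic depth when the alphabet grows polynomially with $n$. They also learn deterministic transitively reduced circuits in time $(ns)^{O(k)}$ at any depth. In contrast, Theorem 1 holds when the alphabet, the fan-in, the depth and the topology are all restricted at once.

The closest work is Angluin et al. (2009b). They show that, with three symbols, a wire can influence the output while being invisible along every single path. One split is an instance of that phenomenon. They also give computational evidence that general experiments may not do much better than test paths. What we add is a product law that holds under every injection, and its recursion in logarithmic depth with constant signal, which rules out all efficient algorithms. The recursion resembles secret sharing along a formula (Benaloh and Leichter, 1988) and private circuits (Ishai et al., 2003). Here, however, the randomness must not occupy a wire of its own, since the learner could fix it.

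For cascade networks, Angluin et al. (2010) establish limitations of path-based methods, whereas Theorem 2 applies to arbitrary learners. The random scale in Definition 4 is adapted from hardness proofs for Unique Coverage (Demaine et al., 2008; Guruswami and Lee, 2017). The series-parallel amplification is due to Moore and Shannon (1956).

Theorem 3 is a smoothed analysis in the spirit of Spielman and Teng (2004). Its use of determinants parallels the learning of nonsingular phylogenies and hidden Markov models by Mossel and Roch (2006). Acharya et al. (2018) and Bello and Honorio (2018) also learn causal Bayesian networks from interventions, but their learners can observe internal variables.

## 6 Conclusion

We showed that, unless NP = RP, value injection does not allow efficient learning of non-Boolean probabilistic circuits of logarithmic depth, or of independent cascade networks from sampled answers. In both cases, the obstacle is a concretized edge that only a hard-to-find experiment exposes. For circuits of constant fan-in and logarithmic depth, a random perturbation of constant size restores efficient learning.

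Our lower bounds concern running time and not the number of queries. The networks in Theorem 2 have unbounded in-degree, and we do not determine the complexity of deep cascade networks of constant in-degree. We also leave open whether the dependence on $\rho$ in Theorem 3 is optimal.

## Appendix

Appendix A collects the notation, and Appendix B contains the proofs.

### A Glossary

| Notation | Meaning |
|---|---|
| $n,\ s,\ k$ | Number of wires, alphabet size, fan-in |
| $\mathcal C(e)$ | Law of the output under experiment $e$ |
| $\tau,\ z(e)$ | Abstraction of a symbol to a bit, assignment of the control wires |
| $m_B(e)$ | Abstract coefficient of block $B$ |
| $X,\ D,\ K$ | Vertex-label pairs, multi-scale set, chosen subset of $X$ |
| $\xi,\ R$ | Spoiling probability, number of scales |
| $\mathbf T_{e,w}$ | Linear map from the law of $w$ to the law of the output |
| $\rho,\ \kappa$ | Size of the perturbation, transparency |

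### B Proofs

#### B.1 Lemma 1 (Hidden Bit)

Run a second copy of the learner with the same coins. Up to and including the first mismatch, answer it with the values $o_1$ of the same pairs. Afterwards, use independent answers of $\mathcal C_1$. The two copies are then distributed as runs on $\mathcal C_0$ and $\mathcal C_1$, so both succeed with probability at least $1/3$.

By the triangle inequality, no hypothesis is $1/3$-accurate for both circuits. When both copies succeed, their hypotheses differ, so a mismatch has occurred. ∎

#### B.2 Lemma 2 (Product Law)

The entry is read only by $u$. If $u$ or $y$ is fixed, the coefficient is therefore zero. Suppose that both are free. The two sub-blocks are independent given $a_1,a_2$, because the control wires are deterministic. Writing $m_i,c_i$ for their coefficients under $e$,

$$\Pr[y=1]=\mathbb E\big[(m_1\tau(a_1)+c_1)(m_2\tau(a_2)+c_2)\big].$$

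Whatever the entry, each $a_i$ is either fixed or a uniform bit. Hence only the term $m_1m_2\,\mathbb E[\tau(a_1)\tau(a_2)]$ can depend on the entry, and it does not if some $a_i$ is fixed.

If both are free, they are complementary bits when $\tau(x)=0$ and independent uniform bits when $\tau(x)=1$. Thus $\mathbb E[\tau(a_1)\tau(a_2)]=\tau(x)/4$. ∎

#### B.3 Lemma 3 (Conjunctive Connectivity)

*Falsifying assignment.* We use induction on $h$. For $h=0$, all three literals are false. Each AND gate is then either fixed or equal to 0, so the exit does not depend on the entry.

For $h\ge1$, the assignment falsifies $\varphi_1$ or $\varphi_2$. By induction, every copy of the corresponding block has coefficient zero, whatever $e$ does inside that copy. By Lemma 2, all 16 splits have coefficient zero. Their abstracted exits are independent given the entry, so their joint law does not depend on it. The OR tree reads nothing else.

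*Satisfying assignment.* We show by induction that the exit is 0 whenever $\tau(x)=0$, and that it is 1 with probability $m_h\ge0.9$ when $\tau(x)=1$. A satisfied clause copies $\tau(x)$, so $m_0=1$.

Let $h\ge1$. If $\tau(x)=0$, then in each split one of $a_1,a_2$ is 0, so the split outputs 0. If $\tau(x)=1$, Lemma 2 shows that each split outputs 1 with probability $m_{h-1}^2/4$, independently of the others. Hence

$$m_h=1-\big(1-m_{h-1}^2/4\big)^{16}\ge1-\exp(-4\cdot0.81)>0.9.\qquad∎$$

#### B.4 Theorem 1 (Ternary Hardness)

Given a 3-CNF formula $\varphi$, repeat clauses until their number is the next power of two, $2^h$. Let $\mathcal C_b$ consist of the control wires, an entry with constant gate $b\in\{0,1\}$, and the block $B(\varphi)$, whose exit is the output.

*Size and depth.* The number of wires in the block satisfies $n_0=5$ and $n_h=32n_{h-1}+79$. Thus $n=\Theta(32^h)$ and $n\ge5\cdot32^h$. A clause has depth 3. Each level adds the wires $u$, $a_i$, $y$ and four OR layers. The depth is therefore $7h+3\le2\log n$.

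*Topology.* It suffices to check the gates with two parents. A literal gate reads a control wire and the entry of a clause block. The former has no ancestors, and the latter has no control wire among its ancestors. The parents of any other such gate end parallel branches, with no path from one to the other. The circuit is thus transitively reduced.

*Reduction.* Simulate the learner on $\mathcal C_0$ for its time bound. Accept if it queries an experiment $e$ such that $z(e)$ satisfies $\varphi$. An unsatisfiable formula is never accepted.

If $\varphi$ is satisfiable, Lemma 3 gives an experiment on which $\mathcal C_0$ and $\mathcal C_1$ are at distance at least $0.9$. A free output takes values in $\{0,1\}$, so Lemma 3 also gives $\mathcal C_0(e)=\mathcal C_1(e)$ whenever $z(e)$ falsifies $\varphi$. On these experiments, we couple the answers to be equal. By Lemma 1, the simulation accepts with probability at least $1/3$. A polynomial-time learner therefore puts 3-SAT in RP. Telling the learner everything except $b$ does not affect the argument.

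*Exact queries.* The pair $(m_B(e),c_B(e))$ of a block is computed from the pairs of its 32 sub-blocks with a constant number of arithmetic operations. Each gate tosses at most one fair coin, so these numbers are multiples of $2^{-n}$. Exact queries can thus be simulated in polynomial time, and Lemma 1 applies with $o_b=\mathcal C_b(e)$.

*Exponential bound.* The formula has $\Theta(n^{1/5})$ clauses. By the sparsification lemma (Impagliazzo et al., 2001), the randomized Exponential Time Hypothesis excludes algorithms for 3-SAT that are subexponential in the number of clauses. ∎

#### B.5 Lemma 4 (Scale Gap)

*Part 1.* Let $\ell$ satisfy all edges, and let $K=\{(i,\ell(i)):i\in I\}\subseteq X$. If $\ell(j)\notin F$, then $D\cap K=\{(i_0,\ell(i_0))\}$. Otherwise, which happens with probability $\xi$, the intersection contains $(i_1,\ell(i_1))$.

*Part 2.* Call $i$ *occupied* if $K$ contains a pair $(i,\sigma)$, and choose one such label $\ell(i)$. Let $p_j(\sigma')$ be the fraction of edges at $j$ whose endpoint $i$ is occupied and satisfies $\pi(\ell(i))=\sigma'$. Let $\beta_j=\sum_{\sigma'}p_j(\sigma')$.

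A *collision* is a pair $1\le t<t'\le Q$ such that $i_t,i_{t'}$ are occupied and $\pi_t(\ell(i_t))=\pi_{t'}(\ell(i_{t'}))$. A given pair collides with probability

$$\mathbb E_j\sum_{\sigma'}p_j(\sigma')^2\le\mathbb E_j\max_{\sigma'}p_j(\sigma')\le\mathrm{val},$$

where the last step labels each $j$ by a maximizer. Since $Q\le2^R$ and $f\le1$, outcomes with a collision contribute at most $4^R\,\mathrm{val}$ to the expectation.

We now condition on $j$ and $r$, and bound the contribution of the other outcomes in two ways. First, $f(|D\cap K|)>0$ requires one of $i_0,\dots,i_Q$ to be occupied. This has probability at most $2Q\beta_j$.

Second, let $O\sim\mathrm{Bin}(Q,\beta_j)$ count the indices $t\ge1$ with $i_t$ occupied. Without collisions, the corresponding pairs $(i_t,\ell(i_t))$ have distinct projections. By the definition of $X$, they are also distinct elements of $K$. Each lies in $D$ whenever its projection lies in $F$, and these events are independent with probability $\xi$. Given the edges, the expectation of $f(|D\cap K|)$ is therefore at most $(1-\xi^2)^O$. Moreover,

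$$\mathbb E(1-\xi^2)^O=(1-\xi^2\beta_j)^Q\le\exp(-\xi^2\beta_jQ).$$

Put $\theta_r=\beta_j2^r$. It remains to bound $\sum_r\min\{2\theta_r,\exp(-\xi^2\theta_r)\}$.

- The terms with $\theta_r\le1/2$ sum to at most 2.
- The terms with $\theta_r\ge\xi^{-2}$ sum to at most $\sum_{t\ge0}\exp(-2^t)<1$.
- At most $2\log(1/\xi)+2$ terms remain, and each is at most 1.

Averaging over $r$ and $j$ proves the claim. ∎

#### B.6 Lemma 5 (Cascade Gap)

*Parameters.* Let $L=2^h$ be the least power of two that is at least $\log^cN$. Set

$$\xi=\frac1{64L^2},\qquad R=100\big(2\log(1/\xi)+5\big)=100(4h+17).$$

Then $4^R=2^{3400}L^{800}=O(\log^{800c}N)$, so $D$ can be sampled in polynomial time. Let $M$ be the least power of two that is at least $2000N^2/\xi^2$. Draw independent copies $D_1,\dots,D_M$ of $D$, and apply Definition 5. The networks have $L^2$ blocks and depth at most $3L+1$, and $N\le n\le\mathrm{poly}(N)$.

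*Amplification.* Mark the blocks independently. Say that $A_i$ is *crossed* if a chain of marked blocks joins its entry to its exit. If each copy of $A_i$ is crossed with probability at most $p$, then $A_{i+1}$ is crossed with probability at most $4p^2$. If each copy fails to be crossed with probability at most $p$, then $A_{i+1}$ fails with probability at most $2p^2$. By induction:

- (a) if all marking probabilities are at most $1/8$, then $A_h$ is crossed with probability at most $2^{-L}$;
- (b) if all are at least $3/4$, then $A_h$ is crossed with probability at least $1-2^{-L}$.

*Part 1.* Take $K$ from Lemma 4. Every $D_t$ meets $K$. By Hoeffding's inequality, with probability at least $1-\exp(-2M\xi^2)\ge0.99$, at most $2\xi M$ sets meet $K$ more than once. Assume that this holds.

Let $e$ fix $x_0$ to 1 and, in every block, fix the label wires outside $K$ to 0. Mark a block if some edge into its exit from one of its set wires is live. This has probability $1-(1-2/M)^M\ge3/4$, and a marked block connects its entry to its exit. By (b), $\mathcal C_1$ outputs 1 with probability at least $1-2^{-L}\ge0.9$.

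For $\mathcal C_0$ to output 1, some block must contain a set wire $D_t$ whose exit edge is live, together with a live edge from $x_0$ into $D_t\cap K$. The latter has probability $\xi$ when $|D_t\cap K|=1$. By a union bound, $\mathcal C_0$ outputs 1 with probability at most

$$L^2\cdot\frac2M\,(\xi M+2\xi M)=6\xi L^2<0.1.$$

*Part 2.* For large $N$, Lemma 4 gives $\mathbb E f(|D\cap K|)\le1/50$ for every $K$. There are at most $2^{N^2}$ sets $K$. By Hoeffding's inequality with deviation $1/25$, with probability at least $1-2^{N^2}\exp(-2M/625)\ge0.99$,

$$\frac1M\sum_{t=1}^Mf(|D_t\cap K|)\le\frac1{16}\quad\text{for all }K\subseteq X.\tag{2}$$

Assume (2), and fix any experiment. In each block, let $K$ be the set of its label wires that are not fixed to 0. Mark the block if there is a $t$ such that

- the edge from $D_t$ to the exit is live,
- $D_t\cap K\ne\emptyset$, and
- no edge from $x_0$ into $D_t\cap K$ is live.

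The marks depend on disjoint sets of edges, so they are independent. By (2), each has probability at most $\frac2M\sum_tf(|D_t\cap K|)\le1/8$.

Suppose that $o_0\ne o_1$. By monotonicity, $o_0=0$ and $o_1=1$. A live path that fires the output of $\mathcal C_1$ must then use $x_0\to x_1$. Since $x_0$ has no parents, it is fixed to 1.

The path continues through a chain of blocks. Consider one of them, and let $D_t$ be the set wire that the path visits there. The first two conditions hold for this $t$. If the third failed, a live path would lead from $x_0$ through $D_t\cap K$ to $D_t$, and then follow the original path to the output. It would avoid both $x_0\to x_1$ and all wires fixed to 0, giving $o_0=1$.

Hence every block of the chain is marked. By (a), $\Pr[o_0\ne o_1]\le2^{-L}$. ∎

#### B.7 Theorem 2 (Cascade Hardness)

Suppose that a learner runs in polynomial time $T(n)$. Take $c=2$, and an instance from Fact 1 with $\alpha=800c+1$. Build the networks of Lemma 5, which differ in one edge probability. Simulate the learner for $T(n)$ steps. At each query, sample the live edges, compute $o_0$ and $o_1$, and answer $o_0$. Accept if they ever differ.

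If $\mathrm{val}=1$, Lemmas 1 and 5 show that we accept with probability at least $0.99/3=0.33$. If $\mathrm{val}\le(\log N)^{-\alpha}$, each query has a mismatch with probability at most $2^{-\log^cN}$, conditionally on the past and on the success of the construction. We then accept with probability at most

$$0.01+T(n)\,2^{-\log^cN}=0.01+o(1).$$

Thus NP $\subseteq$ BPP, which implies NP = RP (Ko, 1982).

If instead $T(n)\le2^{\log^an}$ for an integer $a\ge1$, take $c=a+1$. The same bounds hold, and the reduction runs in quasi-polynomial time. ∎

#### B.8 Lemma 6 (Generic Transparency)

A real variable $V$ with density at most 1 satisfies $\mathbb E|V-t|^{-1/2}\le2\sqrt2<3$ for every $t$. Let $\mathbf E$ be an $s\times s$ matrix of independent standard exponential variables. Its determinant is affine in its last diagonal entry, with slope equal to the leading minor of order $s-1$. By induction, $\mathbb E|\det\mathbf E|^{-1/2}\le3^s$.

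Dividing each column of $\mathbf E$ by its sum $S_j$ gives a matrix $\mathbf M$ with independent columns that are uniform on $\Delta$. By the Cauchy–Schwarz inequality and $\mathbb E S_j^{1/2}\le\sqrt s$,

$$\mathbb E|\det\mathbf M|^{-1/4}=\mathbb E\Big[|\det\mathbf E|^{-1/4}\prod_jS_j^{1/4}\Big]\le(3\sqrt s)^{s/2}.$$

A perturbed row has density at most $\rho^{-(s-1)}$ relative to the uniform law on $\Delta$. The columns of a factor $\mathbf M_i$ are $s$ different rows of one gate, so they are independent. Hence

$$\mathbb E|\det\mathbf M_i|^{-1/4}\le\lambda:=(3\sqrt s)^{s/2}\rho^{-s^2}.$$

The factors of a path matrix $\mathbf T$ come from different gates, so they are independent too. Markov's inequality gives $\Pr[|\det\mathbf T|<s\kappa]\le(s\kappa)^{1/4}\lambda^d$.

Since $\mathbf T$ is column-stochastic, Hadamard's inequality bounds its cofactors by 1 in absolute value. Thus $\|\mathbf Tv\|_1\ge|\det\mathbf T|\,\|v\|_1/s$. There are at most $ns^{kd}$ path matrices, so the first condition of Definition 6 fails with probability at most $ns^{kd}(s\kappa)^{1/4}\lambda^d$.

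The first coordinate of a perturbed row has density at most $s/\rho$. Two given rows are therefore within distance $\kappa$ with probability at most $2s\kappa/\rho$. The second condition fails with probability at most $2ns^{2k+1}\kappa/\rho$.

For a sufficiently large $\gamma(s,k)$, both failure probabilities are at most $\delta/4$. ∎

#### B.9 Theorem 3 (Smoothed Learning)

By Lemma 6, we may assume that the target is $\kappa$-transparent, at a cost of $\delta/2$. The algorithm performs at most $(n+1)^{k+2}$ tests. By Hoeffding's inequality, $O(\eta^{-2}\log(nU/\delta))$ queries per estimate make all estimates $\eta$-accurate, except with probability $\delta/4$. This gives the stated running time.

We show by induction that $Z$ contains the true parents of all its members, and that every accepted gate is accurate.

*Some pair is feasible.* Take a wire $w\notin Z$ whose parents all lie in $Z$, and let $P=\mathrm{Pa}(w)$. By (1), the true gate satisfies all the constraints.

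*Every feasible pair is accurate.* Consider a tested pair $(w,P)$. Since $Z$ is closed under parents and $w\notin Z$, the chosen path from $w$ avoids $P$. By acyclicity, it also avoids $\mathrm{Pa}(w)$.

Fix an assignment $x$ to $P\cup\mathrm{Pa}(w)$. Call an experiment *useful* for $x$ if it agrees with $x$, leaves the path free, and fixes all its side wires. These requirements are compatible, and they constrain at most $k(d+1)$ of the randomly set wires. An experiment drawn for $a=x_P$ is therefore useful with probability at least $(s+1)^{-k(d+1)}$. By the choice of $U$, every test contains a useful experiment for every $x$, except with total probability $\delta/4$.

For a useful experiment, $\mathbf T_{e,w}$ is a path matrix and (1) holds. If the pair is feasible, then

$$\kappa\,\big\|g_w(x_{\mathrm{Pa}(w)})-\hat g(x_P)\big\|_1\le\big\|\mathcal C(e)-\mathbf T_{e,w}\hat g(x_P)\big\|_1\le4\eta.\tag{3}$$

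Suppose that some parent of $w$ lies outside $P$. Apply (3) to two assignments that differ only at that parent. Two rows of $g_w$ are then within $8\eta/\kappa<\kappa$, contradicting transparency. Hence $\mathrm{Pa}(w)\subseteq P\subseteq Z$, which completes the induction.

*Accuracy.* The order of acceptance is a topological order of both the target and the hypothesis. Under any experiment, couple the two circuits wire by wire in this order. By (3), if all earlier wires agree, the next one disagrees with probability at most $2\eta/\kappa\le\varepsilon/n$. The outputs thus disagree with probability at most $\varepsilon$. ∎
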